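\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,microtype,natbib,hyperref}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic,xspace}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\sqn}[1]{\left\| #1 \right\|^2}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\algno}{\textsf{Cascade}\xspace}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\Diff}{\mathsf{Diff}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\textbf{The Optimal Linear Rate for Smooth Strongly Convex Sums\\
under Arbitrary I.I.D.\ Sampling, up to Logarithmic Factors}}
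\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods such as Point-SAGA minimize a sum of $n$ convex functions by calling a
random subset of them in each round. We let every function have its own
smoothness and strong convexity constants, and we let the subsets be i.i.d.\
with any known law. We determine the optimal number of rounds in high
dimension, up to a factor $\mathcal{O}(\log n+\log^2(1/p))$, where $p>0$ is the
smallest sampling probability, provided that $p\leq 1/2$ or the problem is
sufficiently ill conditioned. The answer is given by how well a sum of $n$
vectors can be estimated from the terms sampled during a window of rounds, for
all window lengths. A new algorithm attains it, and the lower bound holds for
all randomized methods using gradients and proximity operators. The
probabilities of hitting groups of functions, used in the natural way, can
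underestimate the complexity by a power of $n$.
\end{abstract}

\section{Introduction}

Randomized algorithms for large sums access only some of the terms at a time.
Which terms are accessible is often not the user's choice. In federated
learning, for instance, some clients are online more often than others, and
clients in the same region tend to be online together. This is the subject of
the literature on \emph{arbitrary sampling}
\citep{qu15,cha18,qia19,qia21,con25}. A function $\phi$ is accessed through its
gradient or through its proximity operator (prox), which maps $z$ to the
minimizer $\mathrm{prox}_{\gamma\phi}(z)$ of
$\gamma\phi+\frac12\|\cdot-z\|^2$.

Let $\mathcal{X}$ be a Euclidean space, $n\geq2$ and
$[n]\eqdef\{1,\ldots,n\}$. We study the problem
\begin{equation}
\mathrm{Find}\ x^\star=\argmin_{x\in\mathcal{X}}F(x),\qquad
F\eqdef\sum_{i=1}^nf_i,\label{eqpb}
\end{equation}
and write $F^\star\eqdef F(x^\star)$. Each $f_i$ is $\mu_i$-strongly convex and
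$L_i$-smooth, with $0\leq\mu_i<L_i$, and we assume that
$\mu\eqdef\sum_i\mu_i>0$. One of the $L_i$ may be infinite, which means that
this function is only proper, closed and $\mu_i$-strongly convex.

Computation proceeds in \emph{rounds}. In round $t\geq1$, a set
$\Omega^t\subset[n]$ is revealed, and the method makes a batch of simultaneous
calls to functions with index in $\Omega^t$. A call $(i,z,\gamma)$ returns
$x=\mathrm{prox}_{\gamma f_i}(z)$ and $f_i(x)$. If $L_i<\infty$, it also
returns $\nabla f_i(x)$, and $\gamma=0$ is allowed, which is a gradient call at
$z$. The sets $\Omega^t$ are independent copies of a random set $\Omega$. We put
\begin{equation*}
p(C)\eqdef\Prob(\Omega\cap C\neq\emptyset),\qquad p_i\eqdef p(\{i\}),\qquad
p\eqdef\min_ip_i.
\end{equation*}
Our only assumption on the law of $\Omega$ is $p>0$. The method knows this law
and the constants $L_i,\mu_i$.

For equal constants with condition number $\kappa$ and uniform subsets of size
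$s$, \citet{con24} proved that Point-SAGA \citep{def16} needs
$\mathcal{O}\big((n/s+\sqrt{n\kappa/s})\log(1/\epsilon)\big)$ rounds. They
asked about unequal constants and more general samplings. Upper bounds in that
generality are given by \citet{con25} and, for related algorithms, by
\citet{cha18} and \citet{qia21}. The lower bounds we know of concern particular
access patterns, such as one call at a time \citep{woo16,lan18}, full
participation \citep{arj15}, or a fixed network \citep{hen21}.

In this paper, we find the best possible rate, up to logarithmic factors, for
every law and all constants. Define
\begin{equation*}
\ell_i\eqdef\min\Big\{L_i-\mu_i,\ \sum_{j\neq i}(L_j-\mu_j)\Big\},\qquad
\ell(C)\eqdef\sum_{i\in C}\ell_i,\qquad \ell\eqdef\ell([n]).
\end{equation*}
For an integer $\tau\geq0$, let $U^\tau\eqdef\Omega^1\cup\cdots\cup\Omega^\tau$,
with $U^0=\emptyset$, and
\begin{equation}
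\Lambda(\tau)\eqdef\sup\left\{\E\dist^2\Big(\sum_{i=1}^nr_i,\
\spn\{r_i:i\in U^\tau\}\Big)\ :\
\sum_{i=1}^n\frac{\sqn{r_i}}{\ell_i}\leq1\right\},\label{eqlam}
\end{equation}
where the $r_i$ are deterministic vectors of any Euclidean space. Thus,
$\Lambda(\tau)$ measures how much of a sum can remain hidden for $\tau$ rounds.
Finally, let
\begin{equation}
B\eqdef\max_{\tau\geq0}\,(\tau+1)\sqrt{\Lambda(\tau)},\qquad
T\eqdef\frac1p+\frac{B}{\sqrt\mu}.\label{eqT}
\end{equation}
We prove that $T\log(1/\epsilon)$ rounds are sufficient, up to a factor
$\mathcal{O}(\log n+\log^2(1/p))$. We also prove that they are necessary in high
dimension, up to a constant factor, if $p\leq1/2$ or $T$ exceeds an absolute
constant.

Closing the logarithmic gap is left for future work, as are unknown laws and
sets $\Omega^t$ that depend on each other. We count rounds only: for a general
law, computing the weights used by our algorithm involves a semidefinite
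program whose size can be exponential in $n$.

\section{The \algno algorithm}

The algorithm estimates differences of gradients over windows of many lengths.
The next result provides the estimators. Weights that depend on the sampled set
were used for a single round by \citet{qia19}.

\begin{proposition}\label{prop1}\leavevmode
\begin{enumerate}
\item[(i)] The supremum in \eqref{eqlam} is attained, $\Lambda(0)=\ell$ and
$\Lambda(\tau+1)\leq(1-p)\Lambda(\tau)$. In particular, $B$ is well defined.
\item[(ii)] For every $C\subset[n]$, we have $\sqrt{\ell(C)}\leq3B\,p(C)$.
\item[(iii)] For every $\tau\geq1$, there are random weights $w_1,\ldots,w_n$,
drawn from a law depending on $U^\tau$, such that $w_i=0$ for $i\notin U^\tau$,
$\E w_i=1$ for every $i$, and, for all deterministic vectors $r_i$,
\begin{equation}
\E\Big\|\sum_i(w_i-1)r_i\Big\|^2\leq\frac{12B^2}{\tau^2}
\sum_i\frac{\sqn{r_i}}{\ell_i}.\label{eqvar}
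\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $u\eqdef(\sqrt{\ell_i})_i\in\mathbb{R}^n$ and let $\Gamma$ be the Gram
matrix of the $r_i/u_i$. Then
\begin{equation}
\Lambda(\tau)=\sup_{\Gamma\succeq0,\ \mathrm{tr}\,\Gamma\leq1}\ \inf_W\
\E\big[(W-u)^\top\Gamma(W-u)\big],\label{eqmm}
\end{equation}
where $W=W(U^\tau)\in\mathbb{R}^n$ is supported on $U^\tau$. The infimum is
upper semicontinuous in $\Gamma$, so the supremum is attained. The
Cauchy--Schwarz inequality gives $\Lambda(0)=\ell$. Given admissible $r_i$, let
$r_i'$ be their projections onto the orthogonal complement of
$\spn\{r_j:j\in\Omega^1\}$. Conditionally on $\Omega^1$, the expected squared
distance after $\tau$ more rounds is at most
$\Lambda(\tau)\sum_i\sqn{r_i'}/\ell_i$. Since $r_i'=0$ for $i\in\Omega^1$, this
has expectation at most $(1-p)\Lambda(\tau)$.

(ii) For $C\neq\emptyset$, take the scalars $r_i=\ell_i/\sqrt{\ell(C)}$ on $C$
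and $r_i=0$ elsewhere. This gives $\Lambda(\tau)\geq(1-p(C))^\tau\ell(C)$. With
$\tau=\lfloor1/(2p(C))\rfloor$, we get $B\geq\sqrt{\ell(C)/2}\,/(2p(C))$.

(iii) Let $\beta\eqdef B/\tau$. The expression in \eqref{eqmm} is convex in $W$
and linear in $\Gamma$, which ranges over a compact convex set. By the minimax
theorem and coercivity in $W$, there is $W$ with
$\E[(W-u)(W-u)^\top]\preceq\beta^2\mathrm{Id}$. Its bias $b^0\eqdef u-\E W$
satisfies $\|b^0\|\leq\beta$. Let $W'$ be $W$ with the coordinates where
$|b_i^0|>u_i$ replaced by zero. The covariance of $W'$ is at most
$\beta^2\mathrm{Id}$, and $b\eqdef u-\E W'$ satisfies
$|b_i|=\min\{|b_i^0|,u_i\}$.

To remove this bias, put $q_i\eqdef b_i^2/(6\beta^2)$. By (ii), for every
$C\subset[n]$,
\begin{equation*}
\Prob(U^\tau\cap C\neq\emptyset)\geq\tfrac12\min\{1,\tau p(C)\}
\geq\tfrac16\min\{1,\ell(C)/\beta^2\}\geq\sum_{i\in C}q_i.
\end{equation*}
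Consider the bipartite network in which a set $U$ has supply
$\Prob(U^\tau=U)$, an index $i$ has demand $q_i$, and $U$ can serve its
elements. The inequalities above are its cut conditions. By the max-flow
min-cut theorem, we can therefore select at most one index $\iota\in U^\tau$ at
random so that $\Prob(\iota=i)=q_i$. Let $W''$ have the single nonzero
coordinate $W''_\iota=b_\iota/q_\iota$, with $W''=0$ if no index is selected.
Then $\E W''=b$ and $\E[W''W''^\top]\preceq6\beta^2\mathrm{Id}$. Hence, $W'+W''$
has mean $u$ and covariance at most
$(1+\sqrt6)^2\beta^2\mathrm{Id}\preceq12\beta^2\mathrm{Id}$. We take
$w_i\eqdef(W_i'+W_i'')/u_i$.
\end{proof}

Let $h_i\eqdef f_i-\frac{\mu_i}{2}\|\cdot\|^2$. At most one index $i_\circ$
satisfies $\ell_{i_\circ}<L_{i_\circ}-\mu_{i_\circ}$, and we call it
\emph{dominant}. Let $I$ be the set of the other indices, and let
$p_\circ\eqdef p_{i_\circ}$, or $p_\circ\eqdef1$ if no index is dominant. We
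split $F$ as
\begin{equation*}
H\eqdef\sum_{i\in I}h_i,\qquad \psi\eqdef F-H.
\end{equation*}
The function $H$ is convex and $\ell$-smooth, and $\psi$ is $\mu$-strongly
convex. The parameters are
\begin{gather*}
m\eqdef\frac{1+\ln n}{p},\qquad
\alpha_0\eqdef\frac16\sqrt{\frac{\mu}{\mu+\ell}},\qquad
K\eqdef\Big\lfloor\log_2\min\Big\{m,\frac1{6\alpha_0}\Big\}\Big\rfloor,\qquad
\theta\eqdef\frac1{18(K+1)},\\
\alpha_{k+1}\eqdef\big(2-3\theta-(1-2\theta)\alpha_k\big)\alpha_k,\qquad
\tau_k\eqdef\Big\lceil\frac{20B\alpha_k}{\theta\sqrt\mu}\Big\rceil,\\
N\eqdef2\Big\lceil2m+\frac{2^K}{p_\circ}+2^K\tau_0
+\sum_{k<K}2^{K-1-k}\tau_k\Big\rceil.
\end{gather*}

The routine $\Diff_k(x,x')$ occupies the next $\tau_k$ rounds. It calls the
gradient of every sampled $f_i$, $i\in I$, at $x$ and at $x'$. It then returns
$\sum_{i\in I}w_i\big(\nabla h_i(x')-\nabla h_i(x)\big)$, with the weights of
Proposition~\ref{prop1}(iii) for this window.

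\begin{algorithm}[t]
\caption{\algno}\label{alg1}
\begin{algorithmic}[1]
\STATE \textbf{input:} $x^0$ with $F(x^0)<\infty$; set $(x,z)\eqdef(x^0,x^0)$
\FOR{each successive epoch of $N$ rounds}
\STATE compute $g\eqdef\nabla H(x)$, waiting until every $i\in I$ has been sampled
\STATE run $\Step_K(x,z,g)$; if it ends within the epoch, replace $(x,z)$ by its output
\ENDFOR
\STATE \textbf{routine} $\Step_0(x,z,g)$:
\STATE \quad $y\eqdef(1-\alpha_0)x+\alpha_0z$, \ $g'\eqdef g+\Diff_0(x,y)$
\STATE \quad $z^+\eqdef\argmin_{z'}\ \alpha_0\big(\ip{g'}{z'}+\psi(z')\big)
+(1-\alpha_0)\frac\mu2\sqn{z'-z}$
\STATE \quad return $\big((1-\alpha_0)x+\alpha_0z^+,\ z^+\big)$
\STATE \textbf{routine} $\Step_{k+1}(x,z,g)$:
\STATE \quad $(x_1,z_1)\eqdef\Step_k(x,z,g)$
\STATE \quad $(x_2,z_2)\eqdef\Step_k\big(x_1,z_1,\,g+\Diff_k(x,x_1)\big)$
\STATE \quad return $\theta(x,z)+\theta(x_1,z_1)+(1-2\theta)(x_2,z_2)$
\end{algorithmic}
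\end{algorithm}

The method is shown as Algorithm~\ref{alg1}. If no index is dominant, $z^+$ has
a closed form. Otherwise, it is obtained by one call to the prox of
$f_{i_\circ}$, for which we wait until $i_\circ$ is sampled. No function is
called more than twice in a round.

$\Step_0$ is an accelerated gradient step \citep{nes04,aus06}. Level $k$ corrects
its gradient about once every $2^k$ steps, using a window about $2^k$ times
longer. Nested reference points were introduced by \citet{zho20} for nonconvex
problems. The averaging in the last line plays the role of the negative momentum
of \citet{all18}. Here it acts on both variables and at every level.

\section{Linear Convergence Results}

Below, $c_0,C_0,C_1>0$ are absolute constants, as are the constants hidden in
the notations $\mathcal{O}$ and $\Theta$.

\begin{theorem}\label{th1}
Under the assumptions of the introduction, the point $x^t$ held by \algno after
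$t\geq0$ rounds satisfies
\begin{equation*}
\E F(x^t)-F^\star\leq3\exp(-t/T^+)\big(F(x^0)-F^\star\big),\qquad
T^+\eqdef C_1\Big(m+\frac{B}{\sqrt\mu}\log^2(2m)\Big).
\end{equation*}
\end{theorem}

\begin{theorem}\label{th2}
Fix the law of $\Omega$ and the constants $L_i,\mu_i$, and suppose that
$p\leq1/2$ or $T\geq770$. For all integers $t,M\geq1$, there is a dimension $d$
with the following property. For every randomized method on $\mathbb{R}^d$ that
makes at most $M$ calls per round and outputs $\hat x$ after $t$ rounds, there
are quadratic functions $f_i$ satisfying our assumptions such that
\begin{equation*}
\E F(\hat x)-F^\star\geq c_0\exp(-C_0t/T)\big(F(0)-F^\star\big)>0.
\end{equation*}
This holds even if the method knows all the sets $\Omega^1,\ldots,\Omega^t$ in
advance.
\end{theorem}

\begin{corollary}
Suppose that $p\leq1/2$ or $T\geq770$, and that $\epsilon>0$ is below an
absolute constant. Consider methods with at most $M$ calls per round, for any
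fixed $M\geq2n$. The least number of rounds that guarantees
$\E F(\hat x)-F^\star\leq\epsilon\,(F(0)-F^\star)$ in every dimension lies, up
to absolute constants, between
\begin{equation*}
T\log\frac1\epsilon\qquad\mbox{and}\qquad
T\Big(\log n+\log^2\frac1p\Big)\log\frac1\epsilon.
\end{equation*}
\end{corollary}

Thus, if no index is dominant, gradient calls alone attain the optimal rate up
to the logarithmic factor. We now evaluate $T$ for some laws. By \emph{equal
constants}, we mean that $L_i$ and $\mu_i$ do not depend on $i$ and that
$\kappa\eqdef L_i/\mu_i\in[2,\infty)$.

\begin{proposition}\label{prop2}\leavevmode
\begin{enumerate}
\item[(a)] If $\Prob(i\in\Omega,\,j\in\Omega)\leq p_ip_j$ for all $i\neq j$, then
\begin{equation*}
T=\Theta\Big(\frac1p+\sqrt{\frac\ell\mu}
+\max_i\frac1{p_i}\sqrt{\frac{\ell_i}\mu}\Big).
\end{equation*}
\item[(b)] For an integer $a\geq2$, divide $n=a^4$ functions with equal
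constants into $a^2$ groups of size $a^2$. Form $\Omega$ by choosing $a$ groups
uniformly and then, independently in each of them, $a$ members uniformly. Then
$T=\Theta(\sqrt n+\sqrt\kappa)$.
\item[(c)] For an integer $a\geq2$ and $n=a^6$ functions with equal constants,
there is a law with $|\Omega|=\sqrt n$, $p_i=1/\sqrt n$ for every $i$, and
$p(C)\geq\sqrt{|C|/n}$ for every $C$, for which $T$ is at least an absolute
constant times $n^{1/24}\sqrt\kappa$.
\end{enumerate}
\end{proposition}

Part (a) covers importance sampling of one function, independent participation,
and uniform minibatches. For equal constants and minibatches of size $s$, it
reads $T=\Theta(n/s+\sqrt{n\kappa}/s+\sqrt\kappa)$. An upper bound of this order
is known from minibatch Katyusha \citep{all18}. The bound of \citet{con24} has
this order at $s=1$ and $s=n$.

Part (b) shows a polynomial gain under correlated sampling. For this law,
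\citet[Corollary~3.4]{con25} give $\sqrt n+n^{1/4}\sqrt\kappa$ rounds, up to
logarithms. Bounds for accelerated methods with one reference point
\citep{qia21} contain the term $\sqrt{V/(p\mu)}$ when this point is refreshed
every $1/p$ rounds. Here, $V$ is the variance constant of an unbiased one-round
estimator, as in \eqref{eqvar}. A given group is seen with probability $1/a$, so
$V\geq(a-1)a^2\ell_1$ and this term is of order at least $n^{1/8}\sqrt\kappa$.
For $\kappa\geq n$, \algno needs only $\sqrt\kappa$ rounds up to logarithms, as
if all functions were always available.

Part (c) explains the form of \eqref{eqlam}. Classical lower bounds use a chain
of coordinates, each of which is revealed by a call to any member of some group
$C$ \citep{arj15,woo16,lan18}. This suggests the formula
$1/p+\max_{C\neq\emptyset}\sqrt{\ell(C)/\mu}\,/p(C)$, which is correct in (a)
and (b). In (c), it is at most $\sqrt n+\sqrt\kappa$, so it is too small by a
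power of $n$ when $\kappa\geq n$. A direction can stay hidden although every
large group is hit often.

\section{Proof of Theorem~\ref{th1}}

By induction, $\alpha_k\leq2^k\alpha_0\leq1/6$ for $k\leq K$, and
$\alpha_{k+1}/\alpha_k\in[5/3,2]$ for $k<K$. Let
$G(x)\eqdef\big(\nabla h_i(x)/\sqrt{\ell_i}\big)_{i\in I}$. Each $h_i$, $i\in I$,
is convex and $\ell_i$-smooth, so that \citep[Theorem~2.1.5]{nes04}
\begin{equation}
H(x')\geq H(x)+\ip{\nabla H(x)}{x'-x}+\tfrac12\sqn{G(x')-G(x)}.\label{eqco}
\end{equation}
Every routine starts at a stopping time, so it sees fresh independent sets. Let
$\delta\eqdef\Diff_k(x,x')-\nabla H(x')+\nabla H(x)$. By \eqref{eqvar} and the
choice of $\tau_k$, conditionally on the past,
\begin{equation}
\E\delta=0,\qquad
\alpha_k^2\,\E\sqn{\delta}\leq\frac{\theta^2\mu}{32}\sqn{G(x')-G(x)}.\label{eqdel}
\end{equation}
We treat an error $e$ in the input gradient as a linear perturbation of $F$, and
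define
\begin{equation*}
\Psi_e(x,z)\eqdef F(x)-F^\star+\ip{e}{x-x^\star}+\frac\mu2\sqn{z-x^\star}.
\end{equation*}

\begin{lemma}\label{lem1}
Let $k\leq K$ and $x,z,g\in\mathcal{X}$ with $F(x)<\infty$. Put
$e\eqdef g-\nabla H(x)$ and $(x^+,z^+)\eqdef\Step_k(x,z,g)$, and define $\zeta$
by $x^+=(1-\alpha_k)x+\alpha_k(z+\zeta)$. Then
\begin{equation*}
\E\Psi_e(x^+,z^+)\leq(1-\alpha_k)\Psi_e(x,z)-\frac{\theta\mu}8\E\sqn{\zeta}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $k=0$ and $\alpha\eqdef\alpha_0$. Then $\zeta=z^+-z$, $x^+=y+\alpha\zeta$ and
$g'=\nabla H(y)+e+\delta$. The function minimized by $z^+$ is $\mu$-strongly
convex, so that
\begin{equation*}
\alpha\big(\ip{g'}{z^+-x^\star}+\psi(z^+)-\psi(x^\star)\big)
+\frac\mu2\sqn{z^+-x^\star}
\leq(1-\alpha)\frac\mu2\big(\sqn{z-x^\star}-\sqn{\zeta}\big).
\end{equation*}
Smoothness at $y$, followed by \eqref{eqco} from $y$ to $x$ and from $y$ to
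$x^\star$, gives
\begin{equation*}
H(x^+)\leq(1-\alpha)\Big(H(x)-\tfrac12\sqn{G(x)-G(y)}\Big)+\alpha H(x^\star)
+\alpha\ip{\nabla H(y)}{z^+-x^\star}+\frac{\ell\alpha^2}2\sqn{\zeta}.
\end{equation*}
We add these inequalities and use
$\psi(x^+)\leq(1-\alpha)\psi(x)+\alpha\psi(z^+)$ and
$(1-\alpha)\mu-\ell\alpha^2\geq2\mu/3$. This yields
\begin{equation*}
\Psi_e(x^+,z^+)\leq(1-\alpha)\Psi_e(x,z)-\frac{1-\alpha}2\sqn{G(x)-G(y)}
-\frac\mu3\sqn{\zeta}-\alpha\ip{\delta}{z-x^\star+\zeta}.
\end{equation*}
Since $-\alpha\ip{\delta}{\zeta}\leq\frac\mu4\sqn{\zeta}
+\frac{\alpha^2}\mu\sqn{\delta}$, the claim follows from \eqref{eqdel}.

Now assume the claim at level $k<K$, and put $\alpha\eqdef\alpha_k$ and
$\nu\eqdef\theta\mu/8$. In $\Step_{k+1}$, let $\zeta_1,\zeta_2$ correspond to
the two calls of $\Step_k$, and let $\delta$ be the error of $\Diff_k(x,x_1)$.
The first call satisfies
\begin{equation}
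\E\Psi_e(x_1,z_1)\leq(1-\alpha)\Psi_e(x,z)-\nu\E\sqn{\zeta_1}.\label{eqs1}
\end{equation}
The second call has input error $e+\delta$. We have
$x_2-x^\star-(1-\alpha)(x_1-x^\star)=\alpha(z_1-x^\star+\zeta_2)$ and
$\E[\delta\mid x_1,z_1]=0$. So the induction hypothesis for $\Psi_{e+\delta}$
gives
\begin{align}
\E\Psi_e(x_2,z_2)&\leq(1-\alpha)\E\Psi_e(x_1,z_1)-\nu\E\sqn{\zeta_2}
-\alpha\E\ip{\delta}{\zeta_2}\notag\\
&\leq(1-\alpha)\E\Psi_e(x_1,z_1)-\frac{3\nu}4\E\sqn{\zeta_2}
+\frac\theta4\E\sqn{G(x_1)-G(x)},\label{eqs2}
\end{align}
where we used $-\alpha\ip{\delta}{\zeta_2}\leq\frac\nu4\sqn{\zeta_2}
+\frac{\alpha^2}\nu\sqn{\delta}$ and \eqref{eqdel}.

The averaging step pays for the last term. We apply \eqref{eqco} from $x^+$ to
each of $x,x_1,x_2$, and expand the quadratic term around $z^+$. Using
$\sqn{u-w}+\sqn{u'-w}\geq\frac12\sqn{u-u'}$ and the convexity of $\psi$, we get
\begin{align}
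\Psi_e(x^+,z^+)&\leq\theta\Psi_e(x,z)+\theta\Psi_e(x_1,z_1)
+(1-2\theta)\Psi_e(x_2,z_2)\notag\\
&\quad-\frac\theta4\sqn{G(x_1)-G(x)}-2\nu\sqn{z_1-z}.\label{eqs3}
\end{align}
Let $b_2\eqdef1-2\theta$, $b_1\eqdef\theta+b_2(1-\alpha)$ and $b\eqdef b_1+b_2$.
Then $\alpha_{k+1}=b\alpha$ and $\theta+b_1(1-\alpha)=1-\alpha_{k+1}$. Inserting
\eqref{eqs2} and then \eqref{eqs1} in \eqref{eqs3} yields
\begin{equation*}
\E\Psi_e(x^+,z^+)\leq(1-\alpha_{k+1})\Psi_e(x,z)
-\nu\,\E\Big[\tfrac34\big(b_1\sqn{\zeta_1}+b_2\sqn{\zeta_2}\big)
+2\sqn{z_1-z}\Big].
\end{equation*}
Expanding $x^+$ shows that $b\zeta=b_1\zeta_1+b_2\zeta_2+b_2(z_1-z)$. Hence,
\begin{equation*}
\sqn{\zeta}\leq\frac5{4b}\big(b_1\sqn{\zeta_1}+b_2\sqn{\zeta_2}\big)
+\frac5{b^2}\sqn{z_1-z}.
\end{equation*}
As $b\geq5/3$, this is at most the bracket above.
\end{proof}

Consider an epoch, first without its time limit. The expected time to sample
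every index is at most $\sum_{t\geq0}\min\{1,ne^{-pt}\}\leq2m$. So the expected
length of the epoch is at most $N/2$, and it ends in time with probability at
least $1/2$. This event depends only on the waiting times. The output depends
only on the windows and weights of the calls to $\Diff_k$, which have fixed
lengths and use other rounds. The two are therefore independent. At the start
of the epoch $e=0$, and $\Psi_0\geq0$. By Lemma~\ref{lem1}, every epoch
multiplies $\E\Psi_0$ by at most $1-\alpha_K/2$. Since
$\Psi_0(x^0,x^0)\leq2(F(x^0)-F^\star)$,
\begin{equation*}
\E F(x^t)-F^\star\leq3\exp\Big(-\frac{\alpha_Kt}{2N}\Big)
\big(F(x^0)-F^\star\big).
\end{equation*}

It remains to bound $N/\alpha_K$. We have
\begin{equation*}
\alpha_K\geq2^K\alpha_0\Big(1-\frac{3K\theta}2-\frac12\sum_{k<K}\alpha_k\Big)
\geq\frac56\,2^K\alpha_0,\qquad
\tau_k\leq1+360(K+1)\,2^k\alpha_0\frac B{\sqrt\mu},
\end{equation*}
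and $2^K\geq\frac12\min\{m,1/(6\alpha_0)\}$. Therefore,
\begin{equation*}
\frac N{\alpha_K}=\mathcal{O}\Big(m+\frac1{p_\circ\alpha_0}
+(K+1)^2\frac B{\sqrt\mu}\Big).
\end{equation*}
Here, $K\leq\log_2m$ and $1/\alpha_0\leq6(1+\sqrt{\ell/\mu})$. If no index is
dominant, then $\sqrt\ell\leq B$. Otherwise, $\ell=2\ell_{i_\circ}$ and
Proposition~\ref{prop1}(ii) gives $\sqrt\ell\leq3\sqrt2\,Bp_\circ$. In both
cases, $1/(p_\circ\alpha_0)=\mathcal{O}(T)$, which completes the proof.\qed

\section{Proof of Theorem~\ref{th2}}

Suppose first that $B/\sqrt\mu<384/p$. Then $T\leq385/p$, so $p\leq1/2$ under
either hypothesis. On $\mathbb{R}$, take $f_j(x)=\mu_jx^2/2$ for every $j$, and
add $\pm\mu x$, with a random sign, to one function $f_i$ with $p_i=p$. With
probability $(1-p)^t\geq e^{-770t/T}$, this function is never sampled. On that
event, the error averaged over the sign is at least $\mu/2=F(0)-F^\star$. This
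proves the theorem in this case.

From now on, $B/\sqrt\mu\geq384/p$, so that $B/\sqrt\mu\geq T/2$. We use a
quadratic chain \citep{nes04} whose links alternate between two groups of
functions, so that a prox cannot cross many links \citep{arj15,woo16}. The new
feature is that the $j$th variable of the chain is a tensor of order $j$, built
from the vectors in \eqref{eqlam}.

\subsection{A direction that stays hidden}

Every $\ell_i$ is at most $\ell/2$. So there is a partition $[n]=P\cup Q$ with
$\ell(P),\ell(Q)\in[\ell/3,2\ell/3]$. Define $\Lambda_P$ and $B_P$ as in
\eqref{eqlam} and \eqref{eqT}, with $r_i=0$ outside $P$, and likewise for $Q$.
The triangle inequality gives $B\leq B_P+B_Q$, so we may assume $B_P\geq B/2$.

Let $\tau$ attain the maximum defining $B_P$. The proof of
Proposition~\ref{prop1}(i) applies to $\Lambda_P$. If $\tau\geq1$, comparing
$\tau$ with $\tau-1$ gives $(1+1/\tau)^2(1-p)\geq1$. Thus, $\tau\leq2/p$ in all
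cases. We set
\begin{equation*}
\sigma\eqdef\lfloor\tau/2\rfloor,\qquad
\lambda\eqdef\frac{\Lambda_P(\tau)}4\leq\frac{\ell(P)}4\leq\frac{\ell(Q)}2,
\qquad\eta\eqdef\sqrt{\frac\mu\lambda}.
\end{equation*}
Since $\eta\leq4(\tau+1)\sqrt\mu/B$, we have
\begin{equation}
\eta\leq\frac1{32},\qquad\frac\eta{\sigma+1}\leq\frac{16}T.\label{eqeta}
\end{equation}

\begin{lemma}\label{lem2}
There are a Euclidean space $E$, a unit vector $v\in E$, and vectors $e_i\in E$,
$i\in P$, of norm at most $1$, such that, with
$S(U)\eqdef\spn\{e_i:i\in U\cap P\}$,
\begin{equation*}
D\eqdef\frac12\sum_{i\in P}\ell_ie_ie_i^\top\succeq\lambda vv^\top,\qquad
\E\dist^2\big(v,S(U^\sigma)\big)\geq\frac14.
\end{equation*}
\end{lemma}

\begin{proof}
Let $(r_i^0)$ attain $\Lambda_P(\tau)$. We discard what is learned in the first
half of the window. Let $\Pi_U$ be the projection onto the orthogonal complement
of $\spn\{r_i^0:i\in U\}$, and put
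\begin{equation*}
r_i\eqdef\bigoplus_{U\subset[n]}\sqrt{\Prob(U^{\tau-\sigma}=U)}\ \Pi_Ur_i^0,
\qquad r\eqdef\sum_{i\in P}r_i.
\end{equation*}
Let $e_i\eqdef r_i/\|r_i\|$, or $e_i\eqdef0$ if $r_i=0$. We have
$\sum_i\sqn{r_i}/\ell_i\leq1$. The maximality of $\tau$ gives
$\sqn{r}\leq\Lambda_P(\tau-\sigma)\leq4\Lambda_P(\tau)$. Allowing different
coefficients in each summand of the direct sum can only decrease the distance to
a span. Hence, $\E\dist^2(r,S(U^\sigma))\geq\Lambda_P(\tau)$, and in particular
$\sqn{r}\geq4\lambda$. The second claim follows with $v\eqdef r/\|r\|$. For the
first, the Cauchy--Schwarz inequality gives
$\ip{r}{y}^2\leq\sum_i\ell_i\ip{e_i}{y}^2$ for every $y\in E$.
\end{proof}

\subsection{The chain and its minimizer}

Let $j_0\eqdef128+\lceil32t/(\sigma+1)\rceil$ and
$J\eqdef j_0+\lceil1/\eta\rceil$. Let $\mathcal{Y}$ be the space of sequences
$y=(y_j,y_j')_{j=0}^J$ with $y_j,y_j'\in E^{\otimes j}$, where
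$E^{\otimes0}=\mathbb{R}$. We write $w\cdot e$ for the contraction of the last
factor of a tensor $w$ with $e\in E$. Define symmetric operators $A_i$ on
$\mathcal{Y}$ by
\begin{equation*}
\ip{y}{A_iy}\eqdef
\begin{cases}
\dfrac{\ell_i}2\displaystyle\sum_{j=1}^J
\sqn{(y_{j-1}'\otimes v-y_j)\cdot e_i},&i\in P,\\[3mm]
\dfrac{\lambda\ell_i}{\ell(Q)}\displaystyle\sum_{j=0}^J\sqn{y_j-y_j'},&i\in Q.
\end{cases}
\end{equation*}
In each sum, the terms involve disjoint pairs of variables, and each is the
squared norm of a linear map of norm at most $\sqrt2$. Hence,
$0\preceq A_i\preceq\ell_i\mathrm{Id}$. For any $b\in\mathcal{Y}$, the functions
\begin{equation*}
\bar f_i(y)\eqdef\frac12\ip{y}{A_iy}+\frac{\mu_i}2\sqn{y}-\frac1n\ip{b}{y}
\end{equation*}
therefore satisfy our assumptions. Let $\bar F$ be their sum.

We take $b$ supported on $y_0$ and minimize $\bar F$ by eliminating the variables
from the last to the first. Once all later variables are eliminated, the cost of
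$y_j'$, apart from its link to the preceding variable, is
$\frac{s_j'}2\sqn{y_j'}$. Likewise, the quadratic cost of $y_j$ is
$\frac{s_j}2\sqn{y_j}$. Here, $s_J'=\mu$ and
\begin{equation*}
s_j=\mu+\frac{\lambda s_j'}{\lambda+s_j'},\qquad
s_{j-1}'=\mu+s_j\ip{v}{v_j}\leq\mu+s_j,\qquad
v_j\eqdef(D+s_j\mathrm{Id})^{-1}Dv,
\end{equation*}
and the partial minimizers are $y_j'=\frac\lambda{\lambda+s_j'}y_j$ and
$y_j=y_{j-1}'\otimes v_j$. Since $\mu=\eta^2\lambda$ and
$2\eta^2+2\eta/(1+2\eta)\leq2\eta$, backward induction gives
$s_j,s_j'\leq2\eta\lambda$.

We choose $\ip{b}{y}\eqdef s_0y_0$. The minimizer $y^\star$ then has
$y_0^\star=1$, and
\begin{equation}
0<\bar F(0)-\min\bar F=s_0/2\leq\mu/\eta.\label{eqgap}
\end{equation}
We have $v-v_j=s_j(D+s_j\mathrm{Id})^{-1}v$. The operator in this formula lies
between $0$ and $\mathrm{Id}$, and $D\succeq\lambda vv^\top$, so that
\begin{equation*}
\sqn{v-v_j}\leq\ip{v}{v-v_j}\leq\frac{s_j}{\lambda+s_j}\leq2\eta.
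\end{equation*}
Thus, $1-2\eta\leq\|v_j\|\leq1$ and $\|v-v_j\|\leq1/4$. Let
$\hat v_j\eqdef v_j/\|v_j\|$. Using Lemma~\ref{lem2} and the triangle inequality
for the last claim, we obtain
\begin{equation}
y_j^\star=\|y_j^\star\|\,\hat v_1\otimes\cdots\otimes\hat v_j,\qquad
\sqn{y_j^\star}\geq(1-2\eta)^{4j}\geq e^{-9\eta j},\qquad
\E\dist^2\big(\hat v_j,S(U^\sigma)\big)\geq\frac1{16}.\label{eqsol}
\end{equation}

\subsection{What can be reached in $t$ rounds}

For $s\geq0$, let $V_0^s\eqdef\mathbb{R}$ and, for $j\geq1$,
\begin{equation*}
V_j^s\eqdef\spn\big\{e_{i_1}\otimes\cdots\otimes e_{i_j}\ :\
i_k\in\Omega^{t_k}\cap P\mbox{ for some }1\leq t_1<\cdots<t_j\leq s\big\}.
\end{equation*}
Let $\mathcal{K}^s\eqdef\{y:y_j,y_j'\in V_j^s\mbox{ for all }j\}$. Then
$b\in\mathcal{K}^0$, and
\begin{equation}
\mbox{for every }i\in\Omega^s,\mbox{ some }A_i\mbox{-invariant subspace lies
between }\mathcal{K}^{s-1}\mbox{ and }\mathcal{K}^s.\label{eqinv}
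\end{equation}
For $i\in Q$, take $\mathcal{K}^{s-1}$. For $i\in P$, enlarge $\mathcal{K}^{s-1}$
by allowing $y_j\in V_j^{s-1}+V_{j-1}^{s-1}\otimes e_i$ for $j\geq1$. On this
subspace, $w\eqdef(y_{j-1}'\otimes v-y_j)\cdot e_i$ belongs to $V_{j-1}^{s-1}$.
The operator $A_i$ maps $(y_{j-1}',y_j)$ to
$\frac{\ell_i}2(\ip{v}{e_i}w,\,-w\otimes e_i)$, which proves invariance.

\begin{lemma}\label{lem3}
We have $\E\dist^2(y^\star,\mathcal{K}^t)\geq e^{-9\eta J}/(2\eta)$.
\end{lemma}

\begin{proof}
For $0\leq s\leq s'$, let
$S_{s,s'}\eqdef S(\Omega^{s+1}\cup\cdots\cup\Omega^{s'})$. For $s<s'$, let
$R_{s,s'}$ be the orthogonal projection onto $S_{s,s'}\cap S_{s,s'-1}^\perp$.
For fixed $s$, these projections have orthogonal ranges. Consider
\begin{equation*}
\Pi\eqdef\sum_{0=t_0<t_1<\cdots<t_j\leq t}
R_{t_0,t_1}\otimes\cdots\otimes R_{t_{j-1},t_j}.
\end{equation*}
Two distinct terms have orthogonal ranges, as one sees at the first index where
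their times differ. So $\Pi$ is an orthogonal projection.

Its range contains $V_j^t$. Indeed, let $i_k\in\Omega^{t_k'}\cap P$ with
$1\leq t_1'<\cdots<t_j'\leq t$. Whenever $t_{k-1}<t_k'$, we have
$e_{i_k}=\sum_{t_{k-1}<t_k\leq t_k'}R_{t_{k-1},t_k}e_{i_k}$. Expanding the
factors of $e_{i_1}\otimes\cdots\otimes e_{i_j}$ in this way, from left to right,
proves the inclusion.

The factors in a term of $\Pi$ depend on disjoint sets of rounds, so they are
independent. Consequently,
\begin{equation*}
\E\sqn{\Pi(\hat v_1\otimes\cdots\otimes\hat v_j)}
=\sum_{0=t_0<\cdots<t_j\leq t}\ \prod_{k=1}^j
\E\sqn{R_{0,t_k-t_{k-1}}\hat v_k}
=\Prob(\xi_1+\cdots+\xi_j\leq t),
\end{equation*}
where the $\xi_k\in\{1,2,\ldots,\infty\}$ are independent and
$\Prob(\xi_k=s)=\E\sqn{R_{0,s}\hat v_k}$ for finite $s$. By \eqref{eqsol},
$\Prob(\xi_k\geq\sigma+1)\geq1/16$. For $j\geq j_0$, the number of $k\leq j$ with
$\xi_k\geq\sigma+1$ thus has mean at least $\max\{8,2t/(\sigma+1)\}$. Its
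variance is at most its mean, so Chebyshev's inequality gives
$\Prob(\xi_1+\cdots+\xi_j\leq t)\leq1/2$. Hence,
$\E\dist^2(y_j^\star,V_j^t)\geq\frac12e^{-9\eta j}$, and we sum over
$j_0\leq j\leq J$.
\end{proof}

\subsection{Arbitrary randomized methods}

It remains to show that leaving $\mathcal{K}^s$ does not help. We use a random
rotation, in the spirit of the reduction to block Krylov methods of
\citet{che24}. Let $d_0\eqdef\dim\mathcal{Y}$, $d_1\eqdef2d_0(Mt+1)$ and
$\mathcal{X}\eqdef\mathcal{Y}\otimes\mathbb{R}^{d_1}$, and fix a unit vector
$u\in\mathbb{R}^{d_1}$. Define $\tilde f_i$ on $\mathcal{X}$ like $\bar f_i$,
with $A_i\otimes\mathrm{Id}$ and $b\otimes u$ in place of $A_i$ and $b$. Their sum
is minimized at $y^\star\otimes u$ and has the initial gap \eqref{eqgap}. We run
the method on $f_i(x)\eqdef\tilde f_i(Ox)$, where $O$ is a uniformly distributed
orthogonal map, independent of the sets $\Omega^s$ and of the method's random
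seed.

Condition on the sets and the seed. We generate $O$ gradually, by recording pairs
$(x,Ox)$. Given the recorded pairs, $O$ is uniform among the orthogonal maps
consistent with them. This remains true when we reveal the image or the preimage
of a vector determined by the record. Let $\mathcal{Z}$ be the span of the
recorded images. When a new image $Oz$ is revealed, its component in
$\mathcal{Z}^\perp$, if nonzero, has a uniform direction. We generate it by
projecting a fresh standard Gaussian vector $\omega$ onto $\mathcal{Z}^\perp$.
Thus, $Oz\in\mathcal{Z}+\spn\{\omega\}$.

We start by revealing the preimage of $b\otimes u$. In each round, we first reveal
the images of all the query points. They determine the proxs, gradients and
values of the $\tilde f_i$. We then reveal the preimages of these proxs and
gradients, which determines the answers. At the end, we reveal $O\hat x$.

This uses at most $Mt+1$ vectors $\omega$, which we draw in advance,
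independently of the sets. View them as $d_0\times d_1$ matrices, and let
$\mathcal{R}\subset\mathbb{R}^{d_1}$ be the span of all their rows. We claim that,
after round $s$,
\begin{equation*}
\mathcal{Z}\subset\mathcal{K}^s\otimes u+\mathcal{Y}\otimes\mathcal{R}.
\end{equation*}
This holds for $s=0$. If it holds for $s-1$, the images of all the queries of
round $s$ lie in $\mathcal{K}^{s-1}\otimes u+\mathcal{Y}\otimes\mathcal{R}$. For
$i\in\Omega^s$, let $\mathcal{V}$ be the subspace in \eqref{eqinv}. Then
$\mathcal{V}\otimes u+\mathcal{Y}\otimes\mathcal{R}$ contains $b\otimes u$ and is
invariant under $A_i\otimes\mathrm{Id}$. It is therefore preserved by
$\nabla\tilde f_i$ and by $\mathrm{prox}_{\gamma\tilde f_i}$ for every
$\gamma\geq0$. This proves the claim.

It follows that $O\hat x\in\mathcal{K}^t\otimes u+\mathcal{Y}\otimes\mathcal{R}$.
Projecting onto $(\mathcal{K}^t)^\perp\otimes\mathcal{R}^\perp$ gives
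\begin{equation*}
\|\hat x-x^\star\|\geq\dist(y^\star,\mathcal{K}^t)\,\dist(u,\mathcal{R}).
\end{equation*}
The two factors are independent. The subspace $\mathcal{R}$ has a
rotation-invariant law and dimension at most $d_1/2$, so
$\E\dist^2(u,\mathcal{R})\geq1/2$. By strong convexity, Lemma~\ref{lem3} and
\eqref{eqgap},
\begin{equation*}
\E F(\hat x)-F^\star\geq\frac\mu{8\eta}e^{-9\eta J}
\geq\frac18e^{-9\eta J}\big(F(0)-F^\star\big).
\end{equation*}
By \eqref{eqeta}, $\eta J\leq6+512\,t/T$. The bound holds on average over $O$,
hence for some fixed $O$.\qed

\section{Proof of Proposition~\ref{prop2}}

We use two elementary facts. First, a covariance matrix $\Sigma$ with nonpositive
off-diagonal entries satisfies $\Sigma\preceq2\,\mathrm{diag}(\Sigma)$, because
$x^\top\Sigma x+|x|^\top\Sigma|x|\leq2x^\top\mathrm{diag}(\Sigma)x$. Second, if
$q=1-(1-\rho)^\tau$ with $\rho\in(0,1]$ and $\tau\geq1$, then
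$(1-q)/q\leq1/(e^{\rho\tau}-1)\leq2/(\rho\tau)^2$.

(a) For $\tau\geq1$, the events $\{i\in U^\tau\}$ are pairwise nonpositively
correlated, since their complements are. Estimating $\sum_ir_i$ by
$\sum_{i\in U^\tau}r_i/\Prob(i\in U^\tau)$ thus gives
$\Lambda(\tau)\leq4\max_i\ell_i/(p_i\tau)^2$. With $\Lambda(0)=\ell$, this is the
upper bound. The lower bound follows from Proposition~\ref{prop1}(i)--(ii).

(b) Let $\tau\geq1$, $\pi(k)\eqdef1-(1-1/a)^k$ and $q\eqdef\pi(\tau)$. Let $N_g$
be the number of rounds in which group $g$ is chosen, which is binomial with
parameters $\tau$ and $1/a$. Give the weight $1/(q\pi(N_g))$ to every sampled
member of $g$. This estimator of $\sum_ir_i$ is unbiased. Conditioning on
$(N_g)_g$ and using the two facts at both stages, its variance is at most
\begin{equation*}
\frac{4a^2}{\tau^2}\sum_g\Big\|\sum_{i\in g}r_i\Big\|^2
+\frac{4a^2}{q^2}\,\E\big[N_1^{-2};\,N_1\geq1\big]\sum_i\sqn{r_i}.
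\end{equation*}
The first term is at most $4a^4\tau^{-2}\sum_i\sqn{r_i}$. If $\tau\leq a$, the
expectation is at most $q$, and $1/q\leq2a/\tau\leq2a^2/\tau^2$. If $\tau>a$, then
$q\geq1/2$ and the expectation is at most
$6\,\E[1/((N_1+1)(N_1+2))]\leq6a^2/\tau^2$. Hence,
$\Lambda(\tau)=\mathcal{O}(\ell/\tau^2)$ and $B=\Theta(\sqrt\ell)$. We conclude
with $\ell/\mu=\kappa-1$ and $p=1/\sqrt n$.

(c) Index the functions by the labelings of the six edges of the complete graph
on four vertices with labels in $[a]$. Choose a vertex uniformly, and uniform
labels for its three edges. Let $\Omega$ be the set of the $a^3$ labelings that
extend them. Then $p_i=a^{-3}$ for every $i$.

For $C\subset[n]$, let $n_1,\ldots,n_4$ count the distinct restrictions of the
elements of $C$ to the edges at each vertex. Every edge belongs to two vertices,
so Shearer's projection inequality \citep{chu86} reads
$|C|^2\leq n_1n_2n_3n_4$. Therefore,
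\begin{equation*}
p(C)=\frac{n_1+n_2+n_3+n_4}{4a^3}\geq\frac{\sqrt{|C|}}{a^3}=\sqrt{|C|/n}.
\end{equation*}

Any two vertices share an edge, so two independent copies of $\Omega$ intersect
with probability at most $1/a$. With $\tau\eqdef\lfloor\sqrt a\rfloor$, the sets
$\Omega^1,\ldots,\Omega^\tau$ are thus pairwise disjoint with probability at least
$1/2$. Take orthonormal vectors $e_0$ and $e_U$, one for each possible value $U$
of $\Omega$, and put
\begin{equation*}
r_i\eqdef\frac{e_0}{\sqrt\tau}+\sum_{U\ni i}e_U,\qquad
w\eqdef e_0-\frac1{\sqrt\tau}\sum_{s=1}^\tau e_{\Omega^s}.
\end{equation*}
Each $i$ belongs to four sets $U$, so $\sqn{r_i}\leq5$. When the sampled sets are
disjoint, $\sqn{w}=2$, and $\ip{w}{r_i}$ equals $0$ for $i\in U^\tau$ and
$1/\sqrt\tau$ otherwise. As $|U^\tau|\leq n/2$, the squared distance in
\eqref{eqlam} is then at least $n^2/(8\tau)$. After normalizing the $r_i$, we get
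$\Lambda(\tau)\geq\ell/(80\tau)$. Hence,
$T\geq\sqrt{\tau(\kappa-1)/80}$, with $\tau=\lfloor n^{1/12}\rfloor$.\qed

\end{document}
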